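# THE EXACT ERROR FLOOR OF SIGNSGD VIA ZEROTH-ORDER ORACLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines the worst-case accuracy of ZO-signSGD, the zeroth-order (ZO) sign method of Liu et al. (2019). Let $d$ be the dimension, $b$ the mini-batch size and $q$ the number of random directions per sample. The known guarantee contains an error of order $\sqrt{d/b}+d/\sqrt{bq}$ that does not decay with the number of iterations. For the same algorithm under the same assumptions, with sampling with replacement, we prove that the true order of this error floor is

$$\min\Big\{1,\ \frac{\kappa}{b}+\frac{\sqrt\kappa}{b^{3/4}}\Big\},\qquad \kappa=\min\big\{\sqrt{bq},\ \min\{q,d\}+\sqrt d\big\}.$$

The upper and lower bounds match up to absolute constants for all $d$, $b$ and $q$. In particular, the floor is $O(\sqrt{q/b})$ in every dimension, and its order is smallest at $q=1$. The query complexity improves from $O(d^3/\epsilon^4)$ to $O(d/\epsilon^4)$, which we show is tight for this algorithm. We also improve the known bounds for sampling without replacement.

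## 1 INTRODUCTION

ZO methods minimize an objective using only its values. They are used when a model can be evaluated but not differentiated, as in black-box adversarial attacks. ZO-signSGD (Liu et al., 2019) is one of the simplest: it averages finite differences along random directions and moves every coordinate against the sign of the result.

Its guarantee is weak in high dimension. The error floor in Theorem 1 of Liu et al. (2019) exceeds the trivial bound on the gradient unless each iteration uses order $d$ samples and order $d^2$ queries. Some floor is unavoidable, because the sign of an unbiased estimate can point the wrong way on average. How large is it, and how should $b$ and $q$ be chosen? We answer both questions in the worst case.

**Contributions** Our results are the following.

- We prove a convergence bound for ZO-signSGD whose floor is at most of order $\sqrt{q/b}$ (Theorem 1). It covers sampling with and without replacement and needs no symmetry of the gradient noise.

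- For sampling with replacement, we prove a matching lower bound on the floor for every $(d,b,q)$ (Theorem 2).

- We reduce the query complexity by a factor $d^2$ (Corollary 1). With a constant learning rate and a small smoothing parameter, no tuning does better (Theorem 3).

- For the full-batch method on $n$ components, we reduce the floor from $d/\sqrt{nq}$ to $\min\{d,nq\}^{1/4}/(nq)^{3/4}$ (Corollary 2).

**Related work** Bernstein et al. (2018) analyzed first-order signSGD with large batches, and Liu et al. (2019) adapted that analysis to ZO estimates. We know of no sharper bound for the unmodified ZO algorithm under their assumptions. For unimodal symmetric noise, Bernstein et al. (2019) and Safaryan & Richtárik (2021) obtained small-batch guarantees. Our progress measure $t^2/(t+s)$ comes from the latter paper, whose Lemma 3 also gives a third-moment condition on the batch size under which a sign is more often right than wrong. Chen et al. (2020) showed that injected symmetric noise reduces the bias of signs. We exploit the same effect, with the noise already present in the estimator. Our lower bound on the floor starts from the known fact that rare large samples can reverse the expected sign (Karimireddy et al., 2019; Bernstein et al., 2019).

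Other work removes the floor by changing the algorithm, through variance reduction (Jiang et al., 2024) or ZO momentum (Petrov et al., 2025). Lin et al. (2025) showed that one direction per step is the best use of a fixed budget for averaged ZO gradient descent. Our conclusion about $q$ holds even if extra directions are free.

Our complexity equals that of ZO-SGD (Ghadimi & Lan, 2013) in $d$ and $\epsilon$. Xia & Yuan (2026) proved an $\Omega(d/\epsilon^4)$ bound for all algorithms in high dimension when only the average loss is smooth. With smooth components, variance-reduced methods have a better dependence on $\epsilon$ (Fang et al., 2018; Ji et al., 2019). Our lower bounds are therefore statements about ZO-signSGD, not about all ZO methods.

## 2 ZO-SIGNSGD & ITS KNOWN GUARANTEE

**Preliminaries on ZO-signSGD** We minimize $f=\frac1n\sum_{i=1}^nf_i$ over $\mathbb R^d$, and assume $f(x_0)-\inf f\le\Delta$. The Euclidean norm is written $\|\cdot\|$, and $\operatorname{sign}(0)=0$. The letters $c,C$ denote positive absolute constants that may change from line to line.

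---

**Algorithm 1** ZO-signSGD (Liu et al., 2019)

1. Input: $x_0$, deterministic learning rates $\delta_0,\dots,\delta_{T-1}>0$, integers $b,q\ge1$, smoothing parameter $\mu>0$.
2. For $k=0,\dots,T-1$, draw a uniform mini-batch $\mathcal I_k$ of size $b$, with or without replacement. For each draw $i$, take $q$ fresh independent directions $u_{ij}$, uniform on the unit sphere. Set
$$\hat g_k=\frac d{bq}\sum_{i\in\mathcal I_k}\sum_{j=1}^q\frac{f_i(x_k+\mu u_{ij})-f_i(x_k)}{\mu}\,u_{ij},\qquad x_{k+1}=x_k-\delta_k\operatorname{sign}(\hat g_k).$$
3. Output $x_R$, where $R$ is independent of the run and $P(R=k)=\delta_k/\sum_j\delta_j$.

---

**The known guarantee** Under assumptions A1 and A2 below, and for $n\ge2$, Theorem 1 of Liu et al. (2019) bounds $\mathbb E\|\nabla f(x_R)\|$ by a quantity of order

$$\frac{\Delta+\mu^2L+dL\sum_k\delta_k^2}{\sum_k\delta_k}+\mu L\Big(d+\frac{d^{3/2}}{\sqrt{bq}}\Big)+\alpha_b\,\sigma\sqrt{\frac db}+\frac{\sigma d}{\sqrt{bq}}.\tag{1}$$

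Here $\alpha_b=0$ for the full batch without replacement, and $\alpha_b=1$ otherwise. Making (1) at most $\epsilon$ takes order $d^3L\Delta\sigma^2/\epsilon^4$ queries.

## 3 RANDOM DIRECTIONS AS SYMMETRIC NOISE

**Motivation** The bound (1) charges for the whole error of $\hat g_k$. Most of that error is orthogonal to the sampled gradients. After suitable conditioning, this part is symmetric and log-concave in every coordinate. Such noise shrinks the conditional mean of a sign but cannot reverse it, and it masks the skewness of the mini-batch. Increasing $q$ removes the mask.

**Technical challenges** First, the sign is discontinuous. We handle this through the subgradient inequality

$$\langle m,\operatorname{sign}(y)\rangle\ge\|y\|_1-\|y-m\|_1,\tag{2}$$

whose right side is Lipschitz. Second, the size of the symmetric noise depends on the batch and can be arbitrarily small. On such batches we use the fact that $\hat g_k$ lies in a random subspace of dimension at most $bq$. Third, a normal approximation costs $\sigma/b$ in each of the $d$ coordinates, which is too much when $q\ll d$. In most coordinates we instead compare the noise with its own reflection.

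## 4 CONVERGENCE ANALYSIS OF ZO-SIGNSGD

We keep the two assumptions of Liu et al. (2019).

**A1:** Each $\nabla f_i$ is $L$-Lipschitz.

**A2:** $\|\nabla f_i(x_k)\|\le\sigma$ for all $i$ and $k$.

Let $\mathbb E_k$ be expectation given the past at step $k$. For $s,t\ge0$ put

$$\psi_s(t)=\frac{t^2}{t+s}\quad(\psi_0(0)=0),\qquad e_\mu=\mu L\Big(\sqrt d+\frac{d^{3/2}}{\sqrt{bq}}\Big).$$

Our first estimate shows that the loss caused by taking signs is bounded independently of $d$.

**Proposition 1** *Under A1 and A2, for either sampling scheme,*

$$\langle\nabla f(x_k),\mathbb E_k\operatorname{sign}(\hat g_k)\rangle\ge c\|\nabla f(x_k)\|-C\sigma\sqrt{q/b}-2e_\mu.$$

**Proof:** See Appendix 2. □

The second estimate is stronger for large batches. Set $\gamma=0$ if sampling is with replacement or $b$ divides $n$, and $\gamma=b^2/n^{3/2}$ otherwise. Thus $\gamma\le\sqrt b$ always, and $\gamma\le1$ when $b\le n^{3/4}$.

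**Proposition 2** *Under A1 and A2, for either sampling scheme,*

$$\langle\nabla f(x_k),\mathbb E_k\operatorname{sign}(\hat g_k)\rangle\ge c\,\psi_{\sigma/\sqrt b}(\|\nabla f(x_k)\|)-\frac{C\sigma}b\Big(\min\{q,d\}+(1+\gamma)\sqrt d\Big)-2e_\mu.$$

**Proof:** See Appendix 3. □

To combine them, define

$$\kappa=\min\big\{\sqrt{bq},\ \min\{q,d\}+(1+\gamma)\sqrt d\big\},\qquad \Phi=\sigma\min\Big\{1,\ \frac\kappa b+\frac{\sqrt\kappa}{b^{3/4}}\Big\}.$$

**Theorem 1** *Under A1 and A2, for either sampling scheme, ZO-signSGD satisfies*

$$\mathbb E\|\nabla f(x_R)\|\le C\Big(\mathcal E+\sqrt{\frac{\sigma\mathcal E}{\sqrt b}}+\Phi\Big),\qquad \mathcal E=\frac{\Delta+dL\sum_k\delta_k^2}{\sum_k\delta_k}+e_\mu.\tag{3}$$

**Proof:** See Appendix 4. □

If $\delta_k=\sqrt{\Delta/(dLT)}$ and $e_\mu\le\sqrt{dL\Delta/T}$, then (3) becomes

$$\mathbb E\|\nabla f(x_R)\|\le C\left(\sqrt{\frac{dL\Delta}T}+\Big(\frac{dL\Delta\sigma^2}{bT}\Big)^{1/4}+\Phi\right).\tag{4}$$

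**Table 1:** Order of the floor divided by $\sigma$, for sampling with replacement. Every entry may be capped at 1.

| Regime | Liu et al. (2019) | This paper (tight) |
|---|---|---|
| $q=1$ | $d/\sqrt b$ | $\min\{b,d\}^{1/4}/b^{3/4}$ |
| $d\ge bq$ | $d/\sqrt{bq}$ | $\sqrt{q/b}$ |
| $q\ge d$ | $\sqrt{d/b}$ | $d/b+\sqrt d/b^{3/4}$ |

The floor in (1) decreases with $q$, whereas $\Phi$ is nondecreasing in $q$. This suggests using one direction per sample.

**Corollary 1** *Assume A1, A2, sampling with replacement and $0<\epsilon\le\min\{\sigma,\sqrt{L\Delta}\}$. Take $q=1$, choose $\delta_k,\mu$ as in (4), and set*

$$b=\Big\lceil C_1\min\big\{(\sigma/\epsilon)^2,\ d^{1/3}(\sigma/\epsilon)^{4/3}\big\}\Big\rceil,\qquad T=\Big\lceil\frac{C_2\,dL\Delta\sigma^2}{b\epsilon^4}\Big\rceil$$

*with suitable absolute constants. Then $\mathbb E\|\nabla f(x_R)\|\le\epsilon$, using $O(dL\Delta\sigma^2/\epsilon^4)$ queries.*

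**Proof:** For $q=1$ we have $\Phi\le C\sigma\min\{b,d\}^{1/4}b^{-3/4}$. A large $C_1$ makes the contribution of $\Phi$ to (4) at most $\epsilon/3$. Since $b=O(\sigma^2/\epsilon^2)$, a large $C_2$ then does the same for each of the other terms. The run uses $2bT$ queries. □

**Corollary 2** *For the full batch without replacement, (3) also holds with $(b,q,\gamma)$ replaced by $(nq,1,0)$. The floor is therefore at most $C\sigma\min\{d,nq\}^{1/4}/(nq)^{3/4}$.*

**Proof:** The appendices prove both propositions, with $\gamma=0$, for any independent draws whose average gradient is unbiased. The full-batch estimate consists of $nq$ deterministic draws with one direction each. □

Up to a constant, these results imply (1) for all parameters. If $d\le b$, then $\kappa\le3\sqrt{bd}$, so (3) is at most $C(\mathcal E+\sigma\sqrt{d/b})$. If $d>b$ and $\alpha_b=1$, then (1) exceeds the trivial bound $\sigma$. Corollary 2 covers $\alpha_b=0$.

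## 5 LOWER BOUNDS FOR ZO-SIGNSGD

In this section sampling is with replacement and $x_0=0$. Let $\mathcal P$ be the class of finite sums, of any size $n$, that satisfy A1, $\sup_x\|\nabla f_i(x)\|\le\sigma$ and $f(0)-\inf f\le\Delta$. We first show that $\Phi$ is the true floor.

**Theorem 2** *Fix $d,b,q\ge1$ and suppose $L\Delta\ge\sigma^2$. For each $T$ choose learning rates and a smoothing parameter such that $\sum_k\delta_k\to\infty$, $\max_k\delta_k\to0$ and $\mu\to0$ as $T\to\infty$. Then*

$$c\,\Phi\le\liminf_{T\to\infty}\ \sup_{\mathcal P}\mathbb E\|\nabla f(x_R)\|\le\limsup_{T\to\infty}\ \sup_{\mathcal P}\mathbb E\|\nabla f(x_R)\|\le C\,\Phi.$$

**Proof:** See Appendix 5. □

The construction explains the exponent $3/4$. Skewed samples first push the objective upward at a rate $\rho$ of order $\sigma\min\{1,\kappa/b\}$. The iterates then descend a noisy slope $\varepsilon$, losing height at rate $O(\min\{\varepsilon,\varepsilon^2\sqrt b/\sigma\})$. The descent lasts as long as the ascent when $\varepsilon$ has order $\rho+\sqrt{\rho\sigma/\sqrt b}$, which is the order of $\Phi$.

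Theorem 2 also shows that, whatever $q$ is, a batch size of the order in Corollary 1 is necessary to bring the floor below $\epsilon$. The query count is necessary too.

**Theorem 3** *Let $d\ge4$ and $0<\epsilon\le c\min\{\sigma,\sqrt{L\Delta}\}$. Take any constant learning rate and any $b,q,T$ with $bqT\le c\,dL\Delta\sigma^2/\epsilon^4$. Then some instance in $\mathcal P$ has $\mathbb E\|\nabla f(x_R)\|>\epsilon$ for all sufficiently small $\mu$.*

**Proof:** See Appendix 6. □

## 6 CONCLUSION

We determined the worst-case error floor and query complexity of ZO-signSGD up to absolute constants. The noise from random directions protects the sign update, and one direction per sample gives a dimension-free floor. Our lower bounds concern sampling with replacement. It remains open to find the exact floor without replacement when $b$ is comparable to $n$, and the best dependence on $\mu$.

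## REFERENCES

J. Bernstein, Y.-X. Wang, K. Azizzadenesheli, and A. Anandkumar. signSGD: Compressed optimisation for non-convex problems. *ICML*, 2018.

J. Bernstein, J. Zhao, K. Azizzadenesheli, and A. Anandkumar. signSGD with majority vote is communication efficient and fault tolerant. *ICLR*, 2019.

X. Chen, T. Chen, H. Sun, Z. S. Wu, and M. Hong. Distributed training with heterogeneous data: Bridging median- and mean-based algorithms. *NeurIPS*, 2020.

C. Fang, C. J. Li, Z. Lin, and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.

S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.*, 2013.

L. Goldstein. Bounds on the constant in the mean central limit theorem. *Ann. Probab.*, 2010.

K. Ji, Z. Wang, Y. Zhou, and Y. Liang. Improved zeroth-order variance reduced algorithms and analysis for nonconvex optimization. *ICML*, 2019.

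W. Jiang, S. Yang, W. Yang, and L. Zhang. Efficient sign-based optimization: Accelerating convergence via variance reduction. arXiv:2406.00489, 2024.

S. P. Karimireddy, Q. Rebjock, S. Stich, and M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. *ICML*, 2019.

Lin et al. The multi-query paradox in zeroth-order optimization. arXiv:2509.15552, 2025.

S. Liu, P.-Y. Chen, X. Chen, and M. Hong. signSGD via zeroth-order oracle. *ICLR*, 2019.

L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.

E. Petrov, G. Evseev, A. Antonov, A. Veprikov, N. Bushkov, S. Moiseev, and A. Beznosikov. Leveraging coordinate momentum in SignSGD and Muon: Memory-optimized zero-order LLM fine-tuning. arXiv:2506.04430, 2025.

M. Safaryan and P. Richtárik. Stochastic sign descent methods: New algorithms and better theory. *ICML*, 2021.

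R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

Y. Xia and X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652, 2026.

# APPENDIX

## 1 STRUCTURE OF THE GRADIENT ESTIMATE

Dividing every $f_i$ by $\sigma$ leaves the iterates unchanged, so all proofs take $\sigma=1$. The function $\psi_s(t)$ is convex in each variable, nonincreasing in $s$, and nondecreasing and 1-Lipschitz in $t$. It satisfies

$$\psi_s(t)\ge t-s,\qquad \sum_l\psi_s(|z_l|)\ge\psi_s(\|z\|),\qquad \psi_s(t)\le a\ \Rightarrow\ t\le a+\sqrt{sa}.\tag{5}$$

Fix one iteration and condition on the past. Let $G_1,\dots,G_b$ be the sampled gradients, and $r_i=\|G_i\|\le1$. The draws are either uniform without replacement, or independent with possibly different laws and $\mathbb E\sum_iG_i=b\nabla f(x_k)$. Define

$$X_i=\frac dq\sum_j\langle G_i,u_{ij}\rangle u_{ij},\qquad Y=\sum_iX_i,\qquad \tilde Y=b\hat g_k,\qquad m=\mathbb EY=\mathbb E\sum_iG_i.$$

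Put $\tau_l=\sum_i\mathbb EG_{il}^2$ and $\tau=\sum_l\tau_l=\sum_i\mathbb Er_i^2\le b$. For $u$ uniform on the sphere and integers $p\ge1$,

$$\mathbb E(\sqrt d\langle v,u\rangle)^{2p}\le(2p-1)!!\,\|v\|^{2p},\qquad \mathbb E(d\langle v,u\rangle u_l)^2=\frac{d}{d+2}(\|v\|^2+2v_l^2)\le3\|v\|^2.\tag{6}$$

If $\phi_i$ is a fixed vector-valued function of the $i$th draw and its directions, then

$$\mathbb E\Big\|\sum_i(\phi_i-\mathbb E\phi_i)\Big\|^2\le\sum_i\mathbb E\|\phi_i\|^2.\tag{7}$$

Indeed, the cross terms vanish for independent draws. Without replacement, each equals $-1/(n-1)$ times the total variance of the conditional mean of $\phi_i$ given the index.

**Lemma 1** *We have $\mathbb E\|\tilde Y-Y\|_1\le be_\mu$, and pointwise*

$$\langle m,\operatorname{sign}\tilde Y\rangle\ge\|Y\|_1-\|Y-m\|_1-2\|\tilde Y-Y\|_1.\tag{8}$$

**Proof:** Given the batch, $(\tilde Y-Y)/b$ is an average of $bq$ independent vectors. By A1 each has norm at most $dL\mu/2$. By the divergence theorem, its mean is $\mathbb E\nabla f_i(x_k+\mu v)-\nabla f_i(x_k)$ with $v$ uniform in the unit ball, and this has norm at most $L\mu$. Hence $\mathbb E\|\tilde Y-Y\|/b\le L\mu+dL\mu/(2\sqrt{bq})$. Multiplying by $\sqrt d$ gives the first claim. Inequality (8) follows from (2). □

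For the rest of this appendix let $d\ge4$. Put $v_i=G_i/r_i$, using a fixed unit vector if $r_i=0$, and $\eta_{ij}=\sqrt d\langle v_i,u_{ij}\rangle$. The $\eta_{ij}$ are i.i.d. and independent of the batch. Let $\mathcal F$ be generated by the batch and the $\eta_{ij}$. Define

$$w_i=\frac1q\sum_j\eta_{ij}^2,\qquad t_i=\frac1q\sum_j\frac{\eta_{ij}^2(d-\eta_{ij}^2)}{d-1},\qquad A_i=w_iG_i,\qquad B_i=X_i-A_i.$$

Write $A=\sum_iA_i$ and $B=\sum_iB_i$, with coordinates $A^l$ and $B^l$. We have $\mathbb Ew_i=1$, $\mathbb Et_i=d/(d+2)\in[2/3,1]$ and $t_i\le\frac43w_i$. By (6), $\mathbb Ew_i^2\le3$, and all fixed moments of $w_i$ and $t_i$ are bounded by absolute constants.

**Lemma 2** *Given $\mathcal F$, the variables $B_{1l},\dots,B_{bl}$ are independent, symmetric and log-concave (possibly zero), with variances $t_i(r_i^2-G_{il}^2)/q$. Any partial sum with conditional variance $s^2>0$ has a symmetric unimodal conditional density $p$ satisfying*

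$$p\le1/s\ \text{ everywhere},\qquad p\ge1/(14s)\ \text{ on }[-s/4,s/4].\tag{9}$$

*Let $s_l^2$ be the conditional variance of $B^l$, and $J_l(a)=\mathbb E\big[|a+B^l|-|B^l|\mid\mathcal F\big]$. Then*

$$c\,\psi_{s_l}(|a|)\le J_l(a)\le|a|,\qquad J_l(a)\le a^2/s_l\quad\text{if }s_l>0.\tag{10}$$

**Proof:** Decomposing $u_{ij}$ along $v_i$ gives

$$B_i=\frac{r_i}q\sum_j\eta_{ij}\sqrt{d-\eta_{ij}^2}\;z_{ij},$$

where, given $\mathcal F$, the $z_{ij}$ are independent and uniform on the unit sphere of $v_i^\perp$. The $l$th coordinate of $z_{ij}$ has the law of $\sqrt{1-v_{il}^2}\,\zeta$. Here $\zeta$ has variance $1/(d-1)$ and the log-concave density proportional to $(1-\zeta^2)^{(d-4)/2}$ on $[-1,1]$. Convolution preserves symmetry and log-concavity, which proves the first claim.

A log-concave density of variance $s^2$ is at most $1/s$ (Lovász & Vempala, 2007, Lemma 5.5). So $[-s/4,s/4]$ has mass at most $1/2$, while $[-2s,2s]$ has mass at least $3/4$ by Chebyshev's inequality. Unimodality gives $\frac72s\,p(s/4)\ge\frac14$, proving (9). Finally, symmetry gives $J_l(a)=\int_0^{|a|}P(|B^l|\le t\mid\mathcal F)\,dt$, and (10) follows. □

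## 2 PROOF OF PROPOSITION 1

We must show

$$\mathbb E\langle m,\operatorname{sign}\tilde Y\rangle\ge c\|m\|-C\sqrt{bq}-2be_\mu.\tag{11}$$

For $d\le3$ this follows from (8), since $\|Y\|_1\ge\|m\|-\|Y-m\|_1$ and $\mathbb E\|Y-m\|_1\le3\sqrt{3b}$ by (6) and (7). Assume now $d\ge4$ and $m\ne0$. Set

$$Z=\|A-m\|,\qquad V^2=\sum_it_ir_i^2,\qquad W=\min\{Z^2/V,\ \sqrt b\|m\|\},$$

where $Z^2/V=\infty$ if $V=0$. By (7),

$$\mathbb EZ^2\le3\tau,\qquad \tfrac23\tau\le\mathbb EV^2\le\tau,\qquad \operatorname{Var}(V^2)\le C\tau.\tag{12}$$

**Step 1: a conditional bound.** Suppose $V>0$. We have $qs_l^2=V^2-\sum_it_iG_{il}^2$, and the subtracted terms sum over $l$ to $V^2$. So $s_l\le V$ for all $l$, and $s_l\ge V/\sqrt{2q}$ for all but at most one $l$. Apply (10) and (5), using $J_l(a)\le|a|$ in the exceptional coordinate:

$$\mathbb E\big[\|Y\|_1-\|Y-m\|_1\mid\mathcal F\big]=\sum_l\big(J_l(A^l)-J_l(A^l-m_l)\big)\ge c(\|m\|-Z-V)-Z-\sqrt{2q}\,\frac{Z^2}V.\tag{13}$$

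**Step 2: a bound for every batch.** Let

$$\Gamma=\frac1{\|m\|}\sup_{\alpha\in\mathbb R^{bq}}\Big|\Big\langle m,\operatorname{sign}\sum_{i,j}\alpha_{ij}u_{ij}\Big\rangle\Big|,$$

so that $\langle m,\operatorname{sign}\tilde Y\rangle\ge-\Gamma\|m\|$. We use the following standard bound. If $\mathcal H\subset\{0,1\}^d$ has VC dimension at most $v\ge1$ and the $\xi_l$ are independent uniform signs, then

$$\mathbb E\max_{h\in\mathcal H}\Big|\sum_l\xi_lm_lh_l\Big|\le C\sqrt v\,\|m\|.$$

This is Dudley's inequality combined with the VC covering bound for the measure $m_l^2/\|m\|^2$ (Vershynin, 2018, Theorems 8.1.3 and 8.3.18).

Multiply the $l$th coordinate of every direction by $\xi_l$. This preserves their joint law. Given the original directions, $\Gamma$ becomes $\max_h|\sum_l\xi_lm_lh_l|/\|m\|$, where $h$ ranges over the sign vectors of their span. The positive and negative parts of these vectors are indicators of homogeneous open halfspaces in $\mathbb R^{bq}$, a class of VC dimension $bq$. So the conditional mean of $\Gamma$ is at most $C\sqrt{bq}$.

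Changing $\xi_l$ changes $\Gamma$ by at most $2|m_l|/\|m\|$, so its conditional variance is at most 1 by the Efron–Stein inequality. Use $(y-a)_+\le y^2/(4a)$ with $a=\sqrt{bq}$, together with $\|m\|\le b$. For an absolute constant $C_0$ we obtain

$$\|m\|\,\mathbb E(\Gamma-C_0\sqrt{bq})_+\le\sqrt b.\tag{14}$$

**Step 3: combination.** On the $\mathcal F$-measurable event $\{Z^2/V\le\sqrt b\|m\|\}$, use (8) and (13). On its complement $W=\sqrt b\|m\|$, so

$$\langle m,\operatorname{sign}\tilde Y\rangle\ge\|m\|-(C_0+1)\sqrt q\,W-\|m\|(\Gamma-C_0\sqrt{bq})_+.$$

With (12) and (14), this gives

$$\mathbb E\langle m,\operatorname{sign}\tilde Y\rangle\ge c\|m\|-C\sqrt b-C\sqrt q\,\mathbb EW-2be_\mu.$$

It remains to show $\mathbb EW\le C\sqrt b$.

Hölder's inequality gives $\mathbb Et_i\le(\mathbb E\sqrt{t_i})^{2/3}(\mathbb Et_i^2)^{1/3}$, so $\mathbb E\sqrt{t_i}\ge c_0$ for an absolute $c_0>0$. Let $U=\sum_i\sqrt{t_i}\,r_i\le\sqrt b\,V$. Then $\mathbb EU\ge c_0\sum_i\mathbb Er_i\ge c_0\|m\|$, and $\operatorname{Var}U\le\sum_i\mathbb Er_i$ by (7). By Chebyshev's inequality, the events

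$$\Omega_1=\{\sqrt b\,V<c_0\|m\|/2\},\qquad\Omega_2=\{V^2<\tau/3\}$$

satisfy $P(\Omega_1)\le C/\|m\|$ and $P(\Omega_2)\le C/\tau$. We bound $\mathbb EW$ on three events that cover the sample space.

- On $\Omega_1$, the contribution is at most $\sqrt b\|m\|P(\Omega_1)\le C\sqrt b$.
- Outside $\Omega_2$, it is at most $\mathbb EZ^2/\sqrt{\tau/3}\le C\sqrt b$.
- On $\Omega_2\setminus\Omega_1$, bound the minimum by the geometric mean: $W\le Z(\sqrt b\|m\|/V)^{1/2}\le C\sqrt b\,Z$. The contribution is at most $C\sqrt b\,(\mathbb EZ^2\,P(\Omega_2))^{1/2}\le C\sqrt b$.

This proves (11). □

## 3 PROOF OF PROPOSITION 2

First let the $G_i$ be arbitrary independent vectors of norm at most 1, with $m=\mathbb EY$. Put $D_l=\mathbb E|Y_l|-\mathbb E|Y_l-m_l|$. We claim

$$\sum_lD_l\ge c\,\psi_{\sqrt b}(\|m\|)-C\big(\min\{q,d\}+\sqrt d\big).\tag{15}$$

**Step 1: a bound for every coordinate.** Write $X_{il}-\mathbb EX_{il}$ as the sum of the uncorrelated terms $G_{il}-\mathbb EG_{il}$ and $X_{il}-G_{il}$. The first is bounded by 2. The second vanishes if $d=1$. If $d\ge2$, (6) shows that, given $G_i$, it has variance at least $r_i^2/(2q)$ and fourth moment at most $Cr_i^4/q^2$. Therefore

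$$\mathbb E|X_{il}-\mathbb EX_{il}|^3\le C\operatorname{Var}X_{il}.$$

For independent centered $\xi_i$ of total variance $s^2>0$, the 1-Wasserstein distance between $\sum_i\xi_i$ and $\mathcal N(0,s^2)$ is at most $\sum_i\mathbb E|\xi_i|^3/s^2$ (Goldstein, 2010). Apply this to $Y_l-m_l$ and the 2-Lipschitz function $y\mapsto|y+m_l|-|y|$. The proof of (10) applies to a Gaussian, and $\operatorname{Var}Y_l\le3b$. Hence

$$D_l\ge c\,\psi_{\sqrt b}(|m_l|)-C,\tag{16}$$

which also holds when the variance is zero. By (5), this proves (15) if $q\ge d$ or $d\le3$. Assume from now on that $d\ge4$ and $q<d$.

For a fixed $l$ write

$$a_i=A_{il}-\mathbb EA_{il},\qquad\beta_i=B_{il},\qquad N=Y_l-m_l=\sum_i(a_i+\beta_i).$$

The pairs $(a_i,\beta_i)$ are independent, and each has the same law as $(a_i,-\beta_i)$. Every partial sum of the $a_i$ has second moment at most $3\tau_l$.

**Step 2: small $\tau$.** Let $\tau_*\ge16$ be a large absolute constant. By (10), Jensen's inequality and $\mathbb Es_l\le\sqrt b$,

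$$D_l\ge\mathbb EJ_l(m_l)-2\,\mathbb E\Big|\sum_ia_i\Big|\ge c\,\psi_{\sqrt b}(|m_l|)-2\sqrt{3\tau_l}.$$

Since $\sum_l\sqrt{\tau_l}\le\sqrt{d\tau}$, this proves (15) when $\tau\le\tau_*$.

**Step 3: large $\tau$.** Let $\tau>\tau_*$. Call $l$ *light* if $\tau_l\le10^{-5}\tau/q$. At most $10^5q$ coordinates are not light, and for those we use (16). For light $l$ we will show

$$D_l\ge c\,\psi_{\sqrt b}(|m_l|)-C\big(q\tau_l/\tau+\sqrt{\tau_l/\tau}\big).\tag{17}$$

These errors sum to at most $C(q+\sqrt d)$, so (15) will follow.

Let $h_i=t_i(r_i^2-G_{il}^2)$. Then $\mathbb Eh_i\le1$, $\mathbb Eh_i^2\le C\,\mathbb Eh_i$ and $\tau/2\le\sum_i\mathbb Eh_i\le\tau$. Split the indices greedily into three deterministic groups, each with $\sum\mathbb Eh_i\ge\tau/8$. Call a group *good* if its realized sum $\sum h_i$ is at least $\tau/16$. By Chebyshev's inequality, each group is good with probability at least $1-C/\tau$.

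We use the identity

$$D_l=\mathbb E(|m_l|-|N|)_++\mathbb EH(N),\qquad H(y)=\tfrac12\big(|y+m_l|-|y-m_l|\big),$$

where $H$ is odd and 1-Lipschitz.

*The first term.* For $\tau_*$ large enough, Markov's and Chebyshev's inequalities show that with probability at least $1/2$,

$$\tau/16\le qs_l^2\le8\tau\qquad\text{and}\qquad\Big|\sum_ia_i\Big|\le\tfrac1{32}\sqrt{\tau/q}\le s_l/8.$$

On this event $s_l\le\sqrt{8b}$, and by (9) the conditional density of $N$ is at least $1/(14s_l)$ on $[-s_l/8,s_l/8]$. Hence $\mathbb E(|m_l|-|N|)_+\ge c\,\psi_{\sqrt b}(|m_l|)$.

*The second term.* Write $N=N_1+N_2+N_3$ according to the groups. Reflecting one group at a time expresses $2\mathbb EH(N)=\mathbb EH(N)-\mathbb EH(-N)$ as a sum of three terms. Up to relabeling, each has the form

$$\mathbb E[H(N_1+U)-H(-N_1+U)],\qquad U=\pm N_2\pm N_3.$$

Condition on the draws and the $\eta_{ij}$ of groups 2 and 3, which leaves the law of $N_1$ unchanged. Let $K(y)$ be the conditional mean of $H(y+U)$. It is 1-Lipschitz. Also, $-N_1$ has the law of $\sum(-a_i+\beta_i)$, summed over group 1. So in all cases

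$$|\mathbb EK(N_1)-\mathbb EK(-N_1)|\le2\sqrt{3\tau_l}.\tag{18}$$

Now suppose groups 2 and 3 are good. The conditional density $p$ of $U$ is then a translate of $p_2*p_3$, where $p_2,p_3$ are unimodal and bounded by $4\sqrt{q/\tau}$. The total variation of $p_3$ is $2\|p_3\|_\infty$, so $p$ is Lipschitz with constant $32q/\tau$. Thus $K''(y)=p(-m_l-y)-p(m_l-y)$ is Lipschitz with constant $M=64q/\tau$.

Following Lindeberg's replacement method, reflect the summands of $N_1$ one at a time. The $i$th difference is $\mathbb E[K_i(a_i+\beta_i)-K_i(-a_i-\beta_i)]$, where $K_i$ is an average of translates of $K$. Put

$$Q(y)=K_i(y)-K_i(-y)-2yK_i'(0).$$

Then $Q$ is odd and $|Q'(y)|\le My^2$. Since $a_i+\beta_i$ is centered, the difference equals $\mathbb EQ(a_i+\beta_i)$. The symmetry of $\beta_i$ gives

$$|\mathbb EQ(a_i+\beta_i)|=\tfrac12\big|\mathbb E[Q(\beta_i+a_i)-Q(\beta_i-a_i)]\big|\le2M\big(\mathbb E|a_i|^3+\mathbb E|a_i|\beta_i^2\big).$$

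Here $\mathbb E|a_i|^3\le C\,\mathbb EG_{il}^2$. By Lemma 2 and the Cauchy–Schwarz inequality,

$$\mathbb E|a_i|\beta_i^2\le\frac1q\mathbb E\big[|a_i|t_ir_i^2\big]\le\frac Cq\sqrt{\mathbb EG_{il}^2\;\mathbb Er_i^2}.$$

Sum over $i$, and use (18) on the event that group 2 or 3 is not good. This yields

$$|\mathbb EH(N)|\le\frac{Cq}\tau\Big(\tau_l+\frac{\sqrt{\tau_l\tau}}q\Big)+\frac{C\sqrt{\tau_l}}\tau,$$

which proves (17), and hence (15).

**Step 4: sampling without replacement.** Let $\ell=\lfloor n/b\rfloor$. Take a uniformly random partition $\Pi$ of $[n]$ into $b$ blocks of sizes $\ell$ or $\ell+1$, and draw one index uniformly from each block. By symmetry the result is a uniform $b$-subset. Given $\Pi$ the draws are independent, so (15) applies with $m_\Pi=\mathbb E[Y\mid\Pi]$.

If $S$ is the union of the blocks of size $\ell$, then

$$m_\Pi-m=\frac1{\ell(\ell+1)}\sum_{i\in S}\big(\nabla f_i(x_k)-\nabla f(x_k)\big).$$

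This vanishes if $b$ divides $n$. Otherwise $S$ is a uniform subset of fixed size, and (7) with $\ell(\ell+1)\ge n^2/(2b^2)$ gives $\mathbb E\|m_\Pi-m\|\le2\gamma$. Both $\|Y-m\|_1$ and $\psi_{\sqrt b}(\|m\|)$ are $\sqrt d$-Lipschitz in $m$. Thus (15) holds with an additional error $C\gamma\sqrt d$.

Finally, apply Lemma 1, divide by $b$, and use $\psi_{\sqrt b}(bt)=b\,\psi_{1/\sqrt b}(t)$. □

## 4 PROOF OF THEOREM 1

Since $\psi_s(t)\le t$, smoothness and the two propositions give

$$\mathbb E_kf(x_{k+1})\le f(x_k)-\delta_k\Big(c\,\psi_{1/\sqrt b}(\|\nabla f(x_k)\|)-\frac{C\kappa}b-2e_\mu\Big)+\frac{dL\delta_k^2}2.$$

Take expectations, sum over $k$ and divide by $\sum_k\delta_k$. Jensen's inequality yields

$$\psi_{1/\sqrt b}\big(\mathbb E\|\nabla f(x_R)\|\big)\le C(\mathcal E+\kappa/b).$$

The last part of (5), combined with $\|\nabla f(x_R)\|\le1$, proves (3). □

## 5 PROOF OF THEOREM 2

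The upper bound follows from Theorem 1, since $\mathcal E\to0$. For the lower bound, set

$$\rho=c_1\min\{1,\kappa/b\},\qquad\varepsilon=2\rho+\sqrt{\rho/\sqrt b},$$

with a small absolute constant $c_1$. Then $c\,\Phi\le\varepsilon\le1/8$ and $\rho\ge c_1/b$.

**Step 1: linear losses on which the method ascends.** Let $\mathbf 1_N=e_1+\dots+e_N$. We construct $N\le d$ and a random vector $G$, with finitely many values and rational probabilities, such that

$$\|G\|\le\tfrac18,\qquad\bar g:=\mathbb EG=\frac\rho N\mathbf 1_N,\qquad P(Y_l\ge0)\le\tfrac14\quad(l\le N).\tag{19}$$

Here $Y$ is formed from $b$ independent copies of $G$. Put $p=1/(8b)$ and consider two candidates, both of norm at most 1.

(a) Let $N=\max\{1,\min\{d,\lfloor bq/24\rfloor\}\}$ and $v=\mathbf 1_N/\sqrt N$. Take $G=v$ with probability $p$, and $G=-pv/2$ otherwise. Then $\|\mathbb EG\|_1\ge\sqrt N/(16b)$.

With probability at least $7/8$, no draw equals $v$. In that case $Y_l$ is a negative multiple of an average of $bq$ independent variables of mean $N^{-1/2}$ and variance at most 3. For $N>1$, this average is nonpositive with probability at most $3N/(bq)\le1/8$. For $N=1$ it is almost surely positive.

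(b) If $q\ge768$, let $N=\min\{d,b,\lfloor q/768\rfloor\}$. Take $G=G'-\frac p2\mathbf 1_N$, where $G'=e_l$ with probability $p$ for each $l\le N$, and $G'=0$ otherwise. Then $\|\mathbb EG\|_1=N/(16b)$ and $\mathbb E\|G\|^2\le Np$.

With probability at least $7/8$ we have $\sum_iG_{il}=-1/16$. By (6), $Y_l-\sum_iG_{il}$ has second moment at most $3N/(8q)$. So it reaches $1/16$ with probability at most $96N/q\le1/8$.

Both candidates satisfy the last condition of (19), and their means are positive multiples of $\mathbf 1_N$. Since

$$\min\{\kappa,b\}\le\sqrt{\min\{d,bq\}}+\min\{q,d,b\},$$

one of them has $\|\mathbb EG\|_1\ge c\min\{1,\kappa/b\}$. Scaling it down gives (19) when $c_1$ is small enough.

**Step 2: the instance.** Let $\lambda=\sum_k\delta_k$. Let $\chi$ vanish on $(-\infty,0]$ and have derivative $\min\{1,Lt_+\}$. Let $(G_i,S_i)_{i\le n}$ enumerate, with multiplicities, the joint law of $G$ and an independent uniform sign. Writing $y$ for the first coordinate of $x$, define

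$$F_i(x)=\langle G_i,x\rangle-\varepsilon\chi(y-\lambda/4)+\frac{S_i}4\chi(y-\lambda/4-\sqrt\lambda).$$

Their average is $F(x)=\langle\bar g,x\rangle-\varepsilon\chi(y-\lambda/4)$. To make it bounded below, let $\Lambda(0)=0$ and $\Lambda'(t)=-\min\{1,(-t-\Delta/2)_+/\Delta\}$, and set

$$f_i=F_i+\Lambda\circ F.$$

Then $f(0)=0$ and $f=F+\Lambda\circ F\ge-\Delta$. Since $\|\nabla F_i\|\le1/2$ and $\|\nabla F\|\le1/4$, we have $\|\nabla f_i\|\le1$. The Lipschitz constant of $\nabla f_i$ is at most $3L/8+L/8+1/(16\Delta)\le L$. So the instance lies in $\mathcal P$.

We analyze the run on $\{F_i\}$. Since $f_i=F_i$ wherever $F\ge-\Delta/2$, for large $T$ this run coincides with the run on $\{f_i\}$ as long as $F(x_k)\ge-\Delta/4$.

**Step 3: drift of the first coordinate.** Let $\pi_k=\mathbb E_k(y_{k+1}-y_k)/\delta_k$, and let $T$ be large.

If $y_k\le\lambda/4+\sqrt\lambda-\mu$, the term with $S_i$ vanishes at all queries. The term $-\varepsilon\chi$ contributes a nonpositive amount to the first coordinate of $\hat g_k$, because $\chi$ is nondecreasing. By (19), $\pi_k\ge1/2$.

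If $y_k\ge\lambda/4+2\sqrt\lambda$, every $F_i$ is affine on the query ball. The first coordinate of $b\hat g_k$ is then a sum of $b$ i.i.d. variables with mean in $[-\varepsilon,0]$, variance at least $1/16$ and third absolute central moment at most $C$. The Berry–Esseen theorem and $\varepsilon\ge c_1/b$ give

$$\pi_k\le\min\{1,\ C(\varepsilon\sqrt b+b^{-1/2})\}\le\theta:=\min\{1,\ C'\varepsilon\sqrt b\},$$

with $C'$ absolute. If $\rho\ge b^{-1/2}$, then $\varepsilon\le3\rho$. Otherwise $\varepsilon^2\sqrt b\le9\rho$. In both cases

$$\varepsilon\theta\le C\rho.\tag{20}$$

**Step 4: the trajectory.** Put $\lambda_k=\sum_{j<k}\delta_j$ and $\bar\delta=\max_k\delta_k$. The martingale parts of $y_k$ and $\langle\bar g,x_k\rangle$ have variance at most $\lambda\bar\delta$. By Doob's inequality, with probability tending to one, both stay below $\bar\delta^{1/4}\sqrt\lambda=o(\sqrt\lambda)$ in absolute value.

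Let $\nu$ be the first index with $y_\nu>\lambda/4-\mu$. Before $\nu$, the increments of $\langle\bar g,x_k\rangle$ are bounded by $\rho\delta_k$ in absolute value. By (19), their conditional means are at least $\rho\delta_k/2$. Hoeffding's lemma shows that $\exp(-\langle\bar g,x_k\rangle/(\rho\bar\delta))$, stopped at $\nu$, is a supermartingale. Hence $F(x_k)\ge-\Delta/4$ for all $k<\nu$, except with probability at most $e^{-\Delta/(4\rho\bar\delta)}\to0$.

Work on the intersection of these two events. The drift bounds give

$$\lambda/4-\mu\le\lambda_\nu\le\lambda/2+o(\lambda),\qquad\langle\bar g,x_\nu\rangle\ge\rho\lambda/8-o(\lambda).$$

Uniformly in $k\ge\nu$, Step 3 also gives

$$\min\{(\lambda_k-\lambda_\nu)/2,\ \sqrt\lambda\}-o(\sqrt\lambda)\le y_k-\lambda/4\le\theta(\lambda_k-\lambda_\nu)+o(\lambda).\tag{21}$$

For the lower bound, sum the increments since the last visit above $\lambda/4+\sqrt\lambda-\mu$, or since $\nu$ if there was none. For the upper bound, sum them since the last visit below $\lambda/4+2\sqrt\lambda$. As $\chi(t)\le t_+$, it follows that

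$$F(x_k)\ge\rho\lambda/8-(\rho+\varepsilon\theta)(\lambda_k-\lambda_\nu)-o(\lambda).$$

By (20), for large $T$ this is nonnegative whenever $\lambda_k-\lambda_\nu\le c_2\lambda$, for an absolute constant $c_2\in(0,1/4]$. So the two runs coincide up to that time.

When $2\sqrt\lambda\le\lambda_k-\lambda_\nu\le c_2\lambda$, (21) gives $y_k\ge\lambda/4+1/L$, and therefore $\|\nabla f(x_k)\|\ge\varepsilon-\rho/N\ge\varepsilon/2$. These iterates have total output probability $c_2-o(1)$. Hence $\liminf_T\mathbb E\|\nabla f(x_R)\|\ge c_2\varepsilon/2\ge c\,\Phi$. □

## 6 PROOF OF THEOREM 3

Let $\delta$ be the learning rate. Put $a=8\epsilon/\sqrt{d-1}$, $\omega_0=(d-1)a/\Delta$ and $\omega_1=L/a$. By the assumption on $\epsilon$, we have $8\epsilon\le1/2$ and $\omega_1/\omega_0=L\Delta/(64\epsilon^2)\ge4$. For every $\omega\in[\omega_0,\omega_1]$, the two components

$$f_\pm(x)=\frac a\omega\sum_{l<d}\sin(\omega x_l)\pm\frac{x_d}2$$

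form an instance in $\mathcal P$. We first analyze the limiting algorithm that uses $Y$ in place of $\tilde Y$.

Fix $l<d$. Then $|A^l|\le a\sum_iw_i$ and $qs_l^2\ge\frac14\sum_it_i>0$. In particular, $Y_l\ne0$ almost surely. By (9) and the Cauchy–Schwarz inequality,

$$\big|\mathbb E[\operatorname{sign}Y_l\mid\mathcal F]\big|\le\frac{2|A^l|}{s_l}\le4a\sqrt q\,\frac{\sum_iw_i}{\sqrt{\sum_it_i}}\le4a\Big(\sum_{i,j}\frac{(d-1)\eta_{ij}^2}{d-\eta_{ij}^2}\Big)^{1/2}.$$

The ratio $\eta_{ij}^2/(d-\eta_{ij}^2)$ is distributed as a ratio of independent chi-squared variables with 1 and $d-1$ degrees of freedom, so its mean is $1/(d-3)$. Therefore

$$|\mathbb E_k\operatorname{sign}Y_l|\le\theta:=7a\sqrt{bq}.$$

For a small enough constant in the assumption on $bqT$, we have $8\theta^2T\omega_0/\omega_1\le1/4$.

Let $z_k=\mathbb E\cos(2\omega x_{k,l})$ and $\varphi=\omega\delta$. Each step of coordinate $l$ is $\pm\delta$, so

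$$z_0=1,\qquad|z_{k+1}-z_k\cos2\varphi|\le\theta|\sin2\varphi|.$$

We choose $\omega$ so that $z_k\ge-1/2$ for all $k<T$.

- If $\omega_1\delta\ge\pi$, take $\omega\in[\omega_1/2,\omega_1]$ with $\varphi\in\pi\mathbb Z$. Then $z_k=1$.
- Otherwise every $\omega\le\omega_1/4$ has $\varphi<\pi/4$, and iterating the recursion gives
$$-z_k\le\theta\sin2\varphi\,\min\Big\{T,\frac1{1-\cos2\varphi}\Big\}\le\min\{2\theta\varphi T,\ \theta/\varphi\}.$$
The first bound at $\omega=\omega_0$ and the second at $\omega=\omega_1/4$ have product $8\theta^2T\omega_0/\omega_1\le1/4$. So one of them is at most $1/2$.

With this choice, $\mathbb E|\cos(\omega x_{k,l})|\ge(1+z_k)/2\ge1/4$ for every $l<d$. Hence

$$\mathbb E\|\nabla f(x_k)\|\ge\frac{\mathbb E\|\nabla f(x_k)\|_1}{\sqrt{d-1}}\ge2\epsilon\qquad(k<T).$$

Finally, run ZO-signSGD with the same samples and directions. Neither its estimates nor $\nabla f$ depend on $x_d$, and the finitely many values $Y_l$ with $l<d$ are almost surely nonzero. So, almost surely, the first $d-1$ coordinates of the two runs agree for all small enough $\mu$. By bounded convergence, $\liminf_{\mu\to0}\mathbb E\|\nabla f(x_R)\|\ge2\epsilon$. □
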